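# Robustness Pins Down Joint Baseline Shapley Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Shapley explanation requires a value function, which turns a model and a data distribution into a cooperative game. Yeh, Lee, Liu and Ravikumar characterized the Joint Baseline value function (JBshap) by seven axioms. Their uniqueness proof needs unnormalized densities, makes no use of robustness, and rests on two axioms that prescribe where the model is evaluated. We show that these two axioms, symmetry, and linearity in the model can all be dropped. When the explicand and baseline differ in every feature, four conditions force the JBshap attributions: dummy, efficiency, compatibility with mixtures of distributions, and robustness with the best possible constant $T=1$. On compact feature spaces none of the four can be omitted, even if all the other axioms are kept. For general $T$ and $d$ features, we prove that each attribution is within

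$$2(1-1/d)\min\{3(T-1),\,T+1\}\,\|fp\|_\infty$$

of JBshap, where $f$ is the model and $p$ the density. This bound is attained for every $d\ge2$ and $T\ge1$. We also characterize Random Joint Baseline Shapley by axioms that mention no baseline. The results hold for true probability densities as well as for unnormalized ones.

## 1 Introduction

The Shapley value [8] divides the worth of a coalition among its players, and it is widely used to divide a prediction among input features [6]. To apply it, one has to decide what a subset $S$ of features is worth. This choice affects whether the explanation can be trusted, since value functions that query the model far from the data can be manipulated without changing the predictions on the data [9].

Yeh et al. [12] address this by weighting the model $f$ with the density $p$. For an explicand $x$ and a baseline $x'$, their Joint Baseline value function is

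$$v^J_{f,p}(S)=f(x_S,x'_{\bar S})\,p(x_S,x'_{\bar S}).$$

Their main theorem says that it is the only value function satisfying linearity, symmetry, dummy, null player, efficiency, set relevance and robustness. The proof is driven by two locality axioms. Null player says that the empty coalition sees only $x'$, and set relevance says that $S$ sees only inputs that agree with $x$ on $S$. Robustness, which motivated the construction, plays no part in its uniqueness.

Does robustness itself lead to JBshap? We show that it does, and we determine how much freedom remains as robustness is relaxed. We do not assume linearity in the model, and keep from it only the normalization that the zero model has value zero. Our main theorem describes all value functions satisfying four axioms at the optimal robustness constant, and gives sharp bounds at every other constant. It also recovers the conclusion of [12] from a proper subset of its hypotheses. The same method yields a uniqueness theorem for the random baseline version of JBshap, which [12] introduces without one.

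## 2 Related Work

The closest result is Theorem 1 of [12], and we know of no later strengthening of it. Taufiq et al. [11] give another robust value function, ManifoldShap, and point out that JBshap explains the product $fp$ rather than $f$. Lin et al. [5] bound the sensitivity of the standard removal methods to changes in the model. These works derive robustness from a given value function, whereas we derive the value function from robustness. Sundararajan and Najmi [10], building on Friedman and Moulin [2], characterize the density-free Baseline Shapley attributions. They assume linearity in the model, symmetry, affine scale invariance and demand monotonicity, none of which is assumed here.

Our tools have classical antecedents. Additive sharing rules are represented by measures in [2]. Buskes and van Rooij [1] study positive bilinear maps that vanish on disjointly supported pairs of functions, and factor them through the pointwise product. Nonlinear, disjointly additive maps have long been represented by families of measures; see [3] and its references. Proposition 3 is a statement of this kind, which we prove directly to keep the exact constant. The marginal condition that we extract from the dummy axiom has the form of the no-signalling condition in physics [7]. The invariance of the Shapley value under passing to the dual game is also classical; see, for example, [4].

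## 3 Value Functions for Shapley Explanations

### 3.1 Problem Definition

Fix $d\ge2$, a feature space $X=X_1\times\dots\times X_d$, an explicand $x\in X$ and a baseline $x'\in X$. We call $x,x'$ *separated* if $x_i\ne x'_i$ for every $i$. Unless stated otherwise, every result holds in both of the following settings.

**(D) Probability densities.** Each $X_i\subseteq\mathbb R$ is closed and carries a Radon measure $\lambda_i$ of full support. Examples are Lebesgue measure on an interval or on $\mathbb R$, and counting measure on a finite set. Put $\lambda=\bigotimes_i\lambda_i$. Models are the bounded continuous functions on $X$. Densities are the continuous $p\ge0$ that vanish at infinity and satisfy $\int p\,d\lambda=1$.

**(W) Unnormalized weights.** Here $X=\mathbb R^d$, models are all bounded functions, and densities are all bounded nonnegative functions. Apart from boundedness, this is the setting of the proof in [12]. Remark 1 treats unbounded functions.

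A *value function* assigns a real number $v_{f,p}(S)$ to every model $f$, density $p$ and set $S\subseteq[d]$, with $v_{0,p}(S)=0$. This normalization follows from linearity in the model. Without it, our results apply to $v_{f,p}-v_{0,p}$, which inherits each axiom below from $v$.

The Shapley value of a set function $u$ is

$$\phi_i(u)=\sum_{S\subseteq[d]\setminus\{i\}}\frac{|S|!\,(d-|S|-1)!}{d!}\,\big(u(S\cup\{i\})-u(S)\big).$$

We write $\bar S=[d]\setminus S$ and $a_S=(x_S,x'_{\bar S})$, so that $v^J_{f,p}(S)=(fp)(a_S)$. The supremum norm is denoted by $\|\cdot\|$.

### 3.2 Notation for the Existing Axioms

We list the axioms of [12], splitting linearity into its two halves.

1. **(Lin-f)** The map $f\mapsto v_{f,p}(S)$ is linear.
2. **(Mix)** $v_{f,\,cp+(1-c)q}=c\,v_{f,p}+(1-c)\,v_{f,q}$ for $0\le c\le1$.
3. **(Sym)** If swapping features $i,j\notin S$ preserves the setting and $f,p,x,x'$, then $v_{f,p}(S\cup\{i\})=v_{f,p}(S\cup\{j\})$.
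4. **(Dum)** If $f$ does not depend on feature $i$ and $p$ is invariant in feature $i$, then $v_{f,p}(S\cup\{i\})=v_{f,p}(S)$.
5. **(Null)** $v_{f,p}(\emptyset)$ depends only on $f(x')$ and $p(x')$.
6. **(Eff)** $v_{f,p}([d])-v_{f,p}(\emptyset)=(fp)(x)-(fp)(x')$.
7. **(Set)** $v_{f,p}(S)$ depends only on the restrictions of $f$ and $p$ to $\{z:z_S=x_S\}$.
8. **(Rob$_T$)** $|v_{f,p}(S)-v_{g,p}(S)|\le T\,\|(f-g)p\|$.

In (W), "invariant" means that $p$ does not depend on $z_i$. No Lebesgue probability density on $\mathbb R^d$ has this property. In (D) we therefore fix a radius $R\ge\max_i\max\{|x_i|,|x'_i|\}$, as large as one likes, and call $p$ invariant in feature $i$ if

$$p(z)=q(z_i)\,r(z_{[d]\setminus\{i\}})\quad\text{with $q$ constant on }X_i\cap[-R,R].$$

That is, feature $i$ is independent of the others and uniform on the range of interest. Put $Q=X\cap[-R,R]^d$ in (D), and $Q=X$ in (W). The *compact case* is (D) with $Q=X$. In the compact case and in (W), (Dum) is exactly the axiom of [12].

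JBshap satisfies all eight axioms with $T=1$.

## 4 Issues of the Existing Characterization

The proof in [12] replaces $p$ by the function $z\mapsto p(x_S,z_{\bar S})$. This is legitimate for unnormalized weights, but the result is usually not a probability density. The distinction changes which statements are true.

**Proposition 1.** *Let $x,x'$ be separated, and work in (D).*

*(i) For Lebesgue measure on $\mathbb R^d$, if invariance is read literally, the eight axioms with $T=1$ do not imply $\phi(v)=\phi(v^J)$.*

*(ii) In the compact case, the seven axioms other than robustness do not imply $\phi(v)=\phi(v^J)$.*

Part (i) shows that some convention like that of Section 3.2 is necessary on $\mathbb R^d$. Part (ii) shows that a uniqueness proof covering the compact case has to use robustness, and so needs a different argument.

## 5 Minimal Axioms & Sharp Stability

### 5.1 A Fixed Baseline

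Let

$$\kappa(T)=\min\{3(T-1),\ T+1\}.$$

**Theorem 1.** *Let $x\ne x'$, and let $v$ satisfy (Mix), (Dum), (Eff) and (Rob$_T$). Then $T\ge1$, and the following hold.*

*(a) If $x,x'$ are separated and $T=1$, there is a constant $\theta\in[0,1]$ such that, for all $f,p,S$,*

$$v_{f,p}(S)=\theta\,v^J_{f,p}(S)-(1-\theta)\,v^J_{f,p}(\bar S).\tag{1}$$

*Conversely, every value function (1) satisfies the four axioms with $T=1$ and has the same Shapley values as JBshap.*

*(b) If $x,x'$ are separated, then for all $f,p,i$,*

$$|\phi_i(v_{f,p})-\phi_i(v^J_{f,p})|\le2\Big(1-\frac1d\Big)\kappa(T)\,\|fp\|.\tag{2}$$

*(c) If $x,x'$ are separated and $v$ also satisfies (Null), then for all $f,p,S$,*

$$|v_{f,p}(S)-v^J_{f,p}(S)|\le\kappa(T)\,\|fp\|.\tag{3}$$

*Under (Null) without separation, (3) holds with $5(T-1)$ in place of $\kappa(T)$.*

*(d) If $v$ also satisfies (Set), then for any $T$ there is a Lipschitz function $\gamma$ with $\gamma(0)=0$ such that*

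$$v_{f,p}(S)=v^J_{f,p}(S)+\gamma(f(x))\,p(x).$$

*In particular $\phi(v)=\phi(v^J)$. If (Null) holds as well, then $\gamma=0$.*

Parts (c) and (d) give two characterizations of the value function itself.

**Corollary 1.** *Let $x\ne x'$, and let $v$ satisfy (Mix), (Dum), (Eff) and (Null). The following are equivalent:*

1. *$v=v^J$.*
2. *$v$ satisfies (Rob$_1$).*
3. *$v$ satisfies (Set) and (Rob$_T$) for some finite $T$.*

The third condition gives the theorem of [12] without linearity in the model or symmetry, and extends it to probability densities. The second shows that set relevance is a consequence of optimal robustness. The restriction $x\ne x'$ is needed, since for $x=x'$ the zero value function satisfies every axiom.

The next result shows in what sense Theorem 1 is best possible.

**Proposition 2.**

*(i) Let $x,x'$ be separated, with $(x+x')/2\in X$. For every $T\ge1$, some value function satisfying all the axioms except (Set) attains equality in (2) and in (3), with $\|fp\|=1$.*

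*(ii) In the compact case with $x,x'$ separated, a subset of the eight axioms, taken with $T=1$, implies $\phi(v)=\phi(v^J)$ if and only if it contains (Mix), (Dum), (Eff) and (Rob$_1$).*

*(iii) Separation cannot be omitted from (a) or (b).*

Thus the four axioms are inconsistent for $T<1$ and determine the attributions for $T=1$. For $T>1$ they leave exactly the room given by (2), whenever the midpoint lies in $X$.

**Remark 1.** For unnormalized weights, bounded or not, the substitution used in [12] gives a short counterpart of (d). Assume only (Set), (Dum) and (Eff). By (Set), $v_{f,p}([d])-(fp)(x)=G(f(x),p(x))$ for some function $G$. Put $\tilde f(z)=f(x_S,z_{\bar S})$ and $\tilde p(z)=p(x_S,z_{\bar S})$. The three axioms give, in turn,

$$v_{f,p}(S)=v_{\tilde f,\tilde p}(S)=v_{\tilde f,\tilde p}(\emptyset)=v^J_{f,p}(S)+G(f(x),p(x)).$$

If $x\ne x'$, then (Null) makes $G$ constant, and the normalization makes it zero. By Proposition 2(ii), this shortcut fails for probability densities in the compact case.

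### 5.2 A Random Baseline

For a probability measure $\nu$ on $X$, Random Joint Baseline Shapley (RJBshap) [12] is

$$v^\nu_{f,p}(S)=\int(fp)(x_S,z_{\bar S})\,d\nu(z).$$

Throughout, a measure is a finite Borel measure in (D), and a bounded finitely additive set function on all subsets of $X$ in (W). To remove the baseline from the axioms, we replace (Eff) by a condition on the full coalition:

**(Full)** $v_{f,p}([d])=f(x)\,p(x)$.

**Theorem 2.** *A value function satisfies (Mix), (Dum), (Full) and (Rob$_1$) if and only if it equals $v^\nu$ for a probability measure $\nu$ with $\nu(Q)=1$. The measure $\nu$ is unique.*

Here linearity in the model and set relevance are conclusions. So is the existence of one baseline distribution shared by all coalitions, models and densities.

## 6 Conclusion

Together with dummy, efficiency and compatibility with mixtures, optimal robustness determines the JBshap attributions. Weaker robustness determines them up to an error that we computed exactly and that stays bounded as the dimension grows. Without a prescribed baseline, the same principle determines RJBshap. We have not determined the best constants for binary features, or for an explicand and baseline that share a coordinate.

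## References

[1] G. Buskes and A. van Rooij. Almost $f$-algebras: commutativity and the Cauchy–Schwarz inequality. *Positivity* 4, 227–231, 2000.

[2] E. Friedman and H. Moulin. Three methods to share joint costs or surplus. *Journal of Economic Theory* 87, 1999.

[3] N. A. Friedman and A. E. Tong. On additive operators. *Canadian Journal of Mathematics* 23, 468–480, 1971.

[4] E. Kalai and D. Samet. On weighted Shapley values. *International Journal of Game Theory* 16, 1987.

[5] C. Lin, I. Covert and S.-I. Lee. On the robustness of removal-based feature attributions. *NeurIPS*, 2023. arXiv:2306.07462.

[6] S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.

[7] S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Foundations of Physics* 24, 1994.

[8] L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, 1953.

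[9] D. Slack, S. Hilgard, E. Jia, S. Singh and H. Lakkaraju. Fooling LIME and SHAP: adversarial attacks on post hoc explanation methods. *AIES*, 2020.

[10] M. Sundararajan and A. Najmi. The many Shapley values for model explanation. *ICML*, 2020. arXiv:1908.08474.

[11] M. F. Taufiq, P. Blöbaum and L. Minorics. Manifold restricted interventional Shapley values. *AISTATS*, 2023. arXiv:2301.04041.

[12] C.-K. Yeh, K.-Y. Lee, F. Liu and P. Ravikumar. Threading the needle of on and off-manifold value functions for Shapley explanations. *AISTATS*, 2022. arXiv:2202.11919.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

By separation, the points $a_S$ are distinct. Fix a model $f_*$ with $f_*(a_{\{1\}})=1$ and $f_*(a_S)=0$ for all other $S$. In particular $f_*(x)=0$. Note that two games that differ only at $S=\{1\}$ have different values of $\phi_1$.

**(i)** Define

$$v_{f,p}(S)=\begin{cases}v^J_{f,p}(S),&S\in\{\emptyset,[d]\},\\0,&\text{otherwise.}\end{cases}\tag{4}$$

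This satisfies every axiom other than (Dum), with $T=1$. The literal form of (Dum) is vacuous for Lebesgue densities on $\mathbb R^d$. For $f=f_*$ and $p>0$, the game (4) differs from $v^J$ exactly at $\{1\}$.

**(ii)** In the compact case, put

$$M_S(p)=\int_Xp(x_S,z_{\bar S})\,d\lambda(z).$$

This quantity is affine in $p$, respects symmetries, and depends only on the restriction of $p$ to $\{z_S=x_S\}$. Moreover $M_\emptyset(p)=1$, and $M_{S\cup\{i\}}(p)=M_S(p)$ if $p$ is invariant in feature $i$. It follows that

$$v_{f,p}(S)=v^J_{f,p}(S)+\big(1-M_S(p)\big)\big(f(a_S)-f(x)\big)\tag{5}$$

satisfies (Lin-f), (Mix), (Sym), (Dum) and (Set). The added term vanishes at $\emptyset$ and at $[d]$, so (Null) and (Eff) also hold.

Let $p_*>0$ be a density that depends only on $z_1$ and has a strict global maximum at $x_1$. Then $M_{\{1\}}(p_*)>1$. At $(f_*,p_*)$, the game (5) therefore differs from $v^J$ exactly at $\{1\}$. ∎

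### A.2 Proof of Theorem 1

We first show that a single measure of mass at most $T$ controls all perturbations of all models. For a signed measure $m$, write $|m|$ for its total variation measure.

**Proposition 3.** *Let $v$ satisfy (Mix) and (Rob$_T$). For each $S$ there are unique signed measures $m^S_f$ with*

$$v_{f,p}(S)=\int p\,dm_f^S,$$

*and $m_0^S=0$. There is also a positive measure $\rho^S$ such that*

$$\rho^S(X)\le T,\qquad|m_f^S-m_g^S|\le|f-g|\,\rho^S\quad\text{for all models }f,g.\tag{6}$$

*Proof.* Fix $S$ and omit it from the notation for measures.

*Step 1: the measures $m_f$.* Let $\mathcal C$ be the cone of nonnegative multiples of densities. In (D), it contains every nonnegative continuous function of compact support. For $c\ge0$ set $L_f(cp)=c\,v_{f,p}(S)$. This is well defined in (D) because densities are normalized. It is well defined in (W) because (Rob$_T$) gives $v_{f,0}=v_{0,0}=0$, after which (Mix) gives $v_{f,cp}=c\,v_{f,p}$.

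By (Mix), $L_f$ is additive on $\mathcal C$. By (Rob$_T$),

$$|L_f(h)-L_g(h)|\le T\,\|(f-g)h\|\qquad(h\in\mathcal C).\tag{7}$$

Taking $g=0$ and splitting functions into positive and negative parts shows that the linear extension of $L_f$ to $\mathcal C-\mathcal C$ is bounded. In (D) this space is dense in $C_0(X)$, so the Riesz representation theorem gives a unique $m_f$. In (W), put $m_f(C)=L_f(\mathbf 1_C)$ and approximate uniformly by simple functions.

*Step 2: a bound over disjoint sets.* Let $\mathcal M$ be the family of all signed measures

$$\sigma=\frac1{|f-g|+\varepsilon}\,(m_f-m_g),$$

where $f,g$ are models and $\varepsilon>0$. It contains $0$ and is closed under negation. We claim that

$$\sum_{k=1}^n\sigma_k(C_k)\le T\tag{8}$$

for all $\sigma_1,\dots,\sigma_n\in\mathcal M$ and all disjoint measurable sets $C_1,\dots,C_n$.

Let $\sigma_k$ come from $(f_k,g_k,\varepsilon_k)$. In (W), take $h_k=\mathbf 1_{C_k}$. In (D), first take any continuous functions $0\le h_k\le1$ with disjoint compact supports. There are models $f,g$ that agree with $f_k,g_k$, respectively, wherever $h_k>0$. In (D) this follows from the Tietze extension theorem. Put

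$$u_k=\frac{h_k}{|f_k-g_k|+\varepsilon_k},\qquad u=\sum_ku_k.$$

By (7), $L_{f_k}(u_k)=L_f(u_k)$ and $L_{g_k}(u_k)=L_g(u_k)$. Also $\|(f-g)u\|\le1$. Using (7) again,

$$\sum_k\int h_k\,d\sigma_k=L_f(u)-L_g(u)\le T.$$

This proves (8) in (W). In (D), if the $C_k$ are compact, take $h_k=(1-N\operatorname{dist}(\cdot,C_k))_+$ and let $N\to\infty$. Inner regularity of the measures $|\sigma_k|$ then gives (8) for Borel sets.

*Step 3: the measure $\rho$.* Define

$$\rho(C)=\sup\sum_k\sigma_k(C_k),$$

where the supremum is over finite measurable partitions $(C_k)$ of $C$ and choices $\sigma_k\in\mathcal M$. By (8), $0\le\rho\le T$. Joining partitions shows that $\rho$ is superadditive. If $C$ is a disjoint union of sets $B_j$, finite in number in (W) and countable in (D), then

$$\sum_k\sigma_k(C_k)=\sum_j\sum_k\sigma_k(C_k\cap B_j)\le\sum_j\rho(B_j).$$

Hence $\rho$ is a measure. It dominates $\pm\sigma$, and therefore $|\sigma|$, for every $\sigma\in\mathcal M$. Thus $|m_f-m_g|\le(|f-g|+\varepsilon)\rho$. Letting $\varepsilon\to0$ gives (6). ∎

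From now on a real number $t$ also denotes the constant model with that value.

**Lemma 1.** *Let $v$ satisfy (Mix) and (Rob$_T$).*

*(i) For every $z\in X$, we have $m_f^S(\{z\})=m_{f(z)}^S(\{z\})$.*

*(ii) If $\tilde v$ satisfies (Mix) and (Rob$_{\tilde T}$), and agrees with $v$ on constant models, then $\tilde v=v$.*

*(iii) If, for each $p$, $v_{f,p}(S)$ depends on $f$ only through its restriction to a fixed closed set $C$, then every $m_f^S$ is concentrated on $C$.*

*(iv) Under (Dum), $m_t^S$ has the same $S$-marginal as $m_t^{[d]}$ and the same $\bar S$-marginal as $m_t^\emptyset$. If in addition $m_t^S$ is concentrated on $\{z_S=x_S\}$, then it is the image of $m_t^\emptyset$ under $z\mapsto(x_S,z_{\bar S})$.*

*Proof.* (i) Evaluate (6) on $\{z\}$, with $g$ the constant $f(z)$.

(ii) Partition $X$ into finitely many measurable sets $C_k$ on which $|f-t_k|\le\varepsilon$ for constants $t_k$. Since $m^S_{t_k}=\tilde m^S_{t_k}$, applying (6) to both value functions gives

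$$|m_f^S-\tilde m_f^S|(X)\le\varepsilon\sum_k\big(\rho^S(C_k)+\tilde\rho^S(C_k)\big)\le\varepsilon(T+\tilde T).$$

Now let $\varepsilon\to0$.

(iii) Let $h\in\mathcal C$ have compact support disjoint from $C$. In (W), it is enough that $h$ vanish on $C$. Choose a model $0\le\chi\le1$ that equals $1$ on $C$ and $0$ wherever $h>0$. By the hypothesis and (7),

$$L_f(h)=L_{\chi f}(h)=L_0(h)=0.$$

Since $h$ is arbitrary, $m_f^S$ vanishes off $C$.

(iv) We show that $m_t^S$ and $m_t^{S\cup\{i\}}$ have the same marginal on the coordinates other than $i$. In (W), apply (Dum) to indicators of sets that do not depend on $z_i$.

In (D), let $r\ge0$ be a compactly supported continuous function of the other coordinates. For $n\ge R$, let $0\le q_n\le1$ be continuous, compactly supported, and equal to $1$ on $[-n,n]$. Then $q_n(z_i)\,r$ is zero or a positive multiple of a density invariant in feature $i$. So (Dum) gives

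$$\int q_n(z_i)\,r\ d\big(m_t^{S\cup\{i\}}-m_t^S\big)=0.$$

Letting $n\to\infty$ shows that the marginals agree.

Adding the elements of $\bar S$ one at a time therefore preserves the $S$-marginal, and removing the elements of $S$ preserves the $\bar S$-marginal. Finally, a measure concentrated on $\{z_S=x_S\}$ is determined by its $\bar S$-marginal. ∎

**Final proof of Theorem 1.** For $t\ne0$ put $\mu_t^S=m_t^S/t$. By (6) and (Eff),

$$|\mu_t^S|\le\rho^S,\qquad\mu_t^{[d]}-\mu_t^\emptyset=\delta_x-\delta_{x'}.\tag{9}$$

So $\rho^{[d]}+\rho^\emptyset$ gives mass at least $1$ to each of $x$ and $x'$. Its total mass is at most $2T$, which proves $T\ge1$. We will also use the following consequence of (6), valid for measurable $C$:

$$\Big|\int_Cp\,dm_f^S\Big|\le\rho^S(C)\,\|fp\|.\tag{10}$$

*An estimate for (a) and (b).* Suppose that $x,x'$ are separated and that, for some $\theta$ and all $t\ne0$,

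$$\mu_t^{[d]}=\theta\delta_x-(1-\theta)\delta_{x'},\qquad\mu_t^\emptyset=\theta\delta_{x'}-(1-\theta)\delta_x.\tag{11}$$

Fix $S\notin\{\emptyset,[d]\}$. Write $a=a_S$ and $b=a_{\bar S}$, and define

$$A=\{z_S=x_S\},\quad B=\{z_{\bar S}=x'_{\bar S}\},\quad A'=\{z_S=x'_S\},\quad B'=\{z_{\bar S}=x_{\bar S}\}.$$

Then $A\cap B=\{a\}$, $A'\cap B'=\{b\}$ and $A\cap A'=B\cap B'=\emptyset$. By Lemma 1(iv),

$$\mu_t^S(A)=\mu_t^S(B)=\theta,\qquad\mu_t^S(A')=\mu_t^S(B')=\theta-1.\tag{12}$$

Put

$$\alpha_t=\mu_t^S(\{a\}),\qquad\beta_t=-\mu_t^S(\{b\}),$$

$$r_a=\rho^S(\{a\}),\qquad r_b=\rho^S(\{b\}),\qquad E=\rho^S(X\setminus\{a,b\}).$$

Thus $\alpha_t\le r_a$, $\beta_t\le r_b$ and $r_a+r_b+E\le T$.

The function $\mathbf 1_A-\mathbf 1_{A'}+\mathbf 1_B-\mathbf 1_{B'}$ equals $2$ at $a$, equals $-2$ at $b$, and has absolute value at most $1$ elsewhere. By (12), its integral against $\mu_t^S$ is $2$. Hence

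$$\alpha_t+\beta_t\ge1-E/2.\tag{13}$$

It follows that $T\ge r_a+r_b+E\ge1+E/2$, that is,

$$E\le2(T-1).\tag{14}$$

*Part (a).* When $T=1$, all the mass inequalities following (9) are equalities. Therefore, for some $\theta\in[0,1]$,

$$\rho^{[d]}=\theta\delta_x+(1-\theta)\delta_{x'},\qquad\rho^\emptyset=(1-\theta)\delta_x+\theta\delta_{x'}.$$

Evaluating (9) at $x$ and at $x'$ now forces (11), with this same $\theta$ for all $t$. For every other $S$, (14) gives $E=0$, and then (12) gives

$$\mu_t^S=\theta\delta_{a_S}-(1-\theta)\delta_{a_{\bar S}}.$$

So (1) holds for constant models. Its right side satisfies the four axioms with $T=1$ by inspection, and Lemma 1(ii) extends (1) to all models.

The substitution $S\mapsto[d]\setminus(S\cup\{i\})$ in the Shapley formula shows that any game $u$ has the same Shapley values as $S\mapsto-u(\bar S)$. Thus (1) has the same Shapley values as $v^J$.

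*Part (b).* Define

$$w_{f,p}(S)=\tfrac12\big(v_{f,p}(S)-v_{f,p}(\bar S)\big),$$

and define $w^J$ from $v^J$ in the same way. Then $\phi(w)=\phi(v)$ and $\phi(w^J)=\phi(v^J)$. Moreover, $w$ satisfies the four axioms with the same $T$. By (Eff), $w=w^J$ at $\emptyset$ and at $[d]$. So (11) holds for $w$ with $\theta=1/2$. For the rest of this part, all measures refer to $w$.

Fix $S\notin\{\emptyset,[d]\}$. The sets $A\setminus\{a\}$ and $B\setminus\{a\}$ are disjoint, avoid $\{a,b\}$, and each have $\mu_t^S$-mass $\frac12-\alpha_t$. Hence $|1-2\alpha_t|\le E$. Likewise $|1-2\beta_t|\le E$. In particular,

$$r_a\ge\alpha_t\ge\frac{1-E}2,\qquad r_b\ge\beta_t\ge\frac{1-E}2.\tag{15}$$

We claim that for all nonzero $s,t$, possibly different,

$$|\alpha_s-\tfrac12|+|\beta_t-\tfrac12|\le r_a+r_b+E-1\le T-1.\tag{16}$$

The left side is the largest of $\alpha_s+\beta_t-1$, $\ 1-\alpha_s-\beta_t$ and $\pm(\alpha_s-\beta_t)$. We bound each in turn.

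- First, $\alpha_s+\beta_t-1\le r_a+r_b-1$.
- By (13), $\alpha_s\ge1-E/2-r_b$ and $\beta_t\ge1-E/2-r_a$. So $1-\alpha_s-\beta_t\le r_a+r_b+E-1$.
- By (15), $\beta_t+r_b\ge1-E$. So $\alpha_s-\beta_t\le r_a+r_b+E-1$. The bound on $\beta_t-\alpha_s$ is symmetric.

This proves (16).

Given $f$, take $s=f(a)$ and $t=f(b)$, replacing either by $1$ if it is zero. By Lemma 1(i),

$$w_{f,p}(S)-w^J_{f,p}(S)=(\alpha_s-\tfrac12)(fp)(a)-(\beta_t-\tfrac12)(fp)(b)+\int_{X\setminus\{a,b\}}p\,dm_f^S.$$

By (10), (14) and (16), the absolute value of this difference is at most $3(T-1)\|fp\|$. It is also at most $(T+1)\|fp\|$, because $|w_{f,p}(S)|\le T\|fp\|$ and $|w^J_{f,p}(S)|\le\|fp\|$.

The coefficients of the values $u(S)$ in $\phi_i(u)$ have absolute values summing to $2$. The coalitions $\emptyset$ and $[d]$, where $w=w^J$, account for $1/d$ each. This proves (2).

*Part (c).* We return to the measures of $v$. Fix $f$ and any $S$, and define $a$, $A$ and $B$ as above. Take $t=f(a)$, or $t=1$ if $f(a)=0$, and put $\alpha=\mu_t^S(\{a\})$. Since $\rho^S(X\setminus\{a\})\le T-\alpha$, Lemma 1(i) and (10) give

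$$|v_{f,p}(S)-v^J_{f,p}(S)|\le\big(|1-\alpha|+T-\alpha\big)\|fp\|=\big(T-1+2(1-\alpha)_+\big)\|fp\|.\tag{17}$$

By (Null) and Lemma 1(iii), $\mu_t^\emptyset=c\,\delta_{x'}$ for some number $c$. By (9), $\mu_t^{[d]}=\delta_x+(c-1)\delta_{x'}$, and so $|c-1|\le T-1$. Lemma 1(iv) gives

$$\mu_t^S(X)=\mu_t^S(B)=c,\qquad\mu_t^S(A)=e,$$

where $e=1$ if $x_S\ne x'_S$ and $e=c$ otherwise.

The four sets $A\cap B$, $A\setminus B$, $B\setminus A$ and $X\setminus(A\cup B)$ therefore have masses $\alpha$, $e-\alpha$, $c-\alpha$ and $\alpha-e$. Consequently

$$|\alpha|+2|e-\alpha|+|c-\alpha|\le T.$$

- If $x_S\ne x'_S$, this gives $\alpha+2(1-\alpha)\le T$, so $1-\alpha\le T-1$.
- If $S=\emptyset$, then $\alpha=c$, and again $1-\alpha\le T-1$.
- In the remaining case, $3c-2\alpha\le T$. Since $c\ge2-T$, we get $1-\alpha\le2(T-1)$.

The last case cannot occur for separated points. So (17) gives the factor $3(T-1)$ for separated points and $5(T-1)$ in general. The factor $T+1$ follows as in part (b).

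*Part (d).* By (Set) and Lemma 1(iii), $m_t^S$ is concentrated on $\{z_S=x_S\}$. In particular,

$$m_t^{[d]}=(t+\gamma(t))\,\delta_x$$

for some function $\gamma$ with $\gamma(0)=0$. By (6), $\gamma$ is Lipschitz. Now (Eff) gives $m_t^\emptyset=t\,\delta_{x'}+\gamma(t)\,\delta_x$, and Lemma 1(iv) gives

$$m_t^S=t\,\delta_{a_S}+\gamma(t)\,\delta_x.$$

Thus $v$ agrees on constant models with $v^J_{f,p}(S)+\gamma(f(x))\,p(x)$. The latter value function satisfies (Mix) and is robust with a finite constant, so the two coincide by Lemma 1(ii).

If (Null) holds, then $m_t^\emptyset$ is concentrated on $\{x'\}$. Since $x\ne x'$, this forces $\gamma=0$. ∎

### A.3 Proof of Proposition 2

**(i)** Let $y=(x+x')/2$, which lies in $Q$, and let $\tau=\kappa(T)/3$. Define

$$v_{f,p}(S)=(1-\tau)(fp)(x_S,x'_{\bar S})+\tau\,(fp)(x_S,y_{\bar S})-\tau\,(fp)(x'_S,y_{\bar S}).$$

Each term satisfies (Lin-f), (Mix), (Sym) and (Dum). We also have

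$$v_{f,p}(\emptyset)=(1-\tau)(fp)(x'),\qquad v_{f,p}([d])=(fp)(x)-\tau\,(fp)(x'),$$

so (Null) and (Eff) hold. Finally, $|1-\tau|+2\tau=T$ both for $1\le T\le2$ and for $T\ge2$. This gives (Rob$_T$).

As $S$ ranges over the nonempty proper subsets of $[d]$, the $3(2^d-2)$ evaluation points are distinct, because $x_j,x'_j,y_j$ are distinct for each $j$. Fix $i$, and put $\epsilon_S=1$ if $i\in S$ and $\epsilon_S=-1$ otherwise. Choose a density $p$ that is positive at all these points. Using bumps with disjoint supports, choose $f$ with $\|fp\|=1$ and

$$(fp)(x_S,y_{\bar S})=\epsilon_S,\qquad(fp)(x_S,x'_{\bar S})=(fp)(x'_S,y_{\bar S})=-\epsilon_S.$$

Then $v_{f,p}(S)-v^J_{f,p}(S)=\kappa(T)\,\epsilon_S$ for every nonempty proper $S$, which is equality in (3). The differences at $\emptyset$ and $[d]$ are equal, so they cancel in $\phi_i$. Every other difference has the sign of its coefficient in $\phi_i$. This gives equality in (2).

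**(ii)** The four axioms suffice by Theorem 1(a). For each of them, we give a value function that satisfies the other seven axioms and has different Shapley values from $v^J$.

- Without (Eff), take $v=0$.
- Without (Dum), take (4).
- Without (Rob$_1$), take (5).
- Without (Mix), put $\eta_S(p)=\min\{1,|1-M_S(p)|\}$ and take
$$v_{f,p}(S)=\big(1-\eta_S(p)\big)(fp)(a_S)+\eta_S(p)\,(fp)(x).$$

The last example satisfies (Lin-f) and (Rob$_1$), since it is a convex combination whose weights do not depend on $f$. It equals $v^J$ at $\emptyset$ and $[d]$, so it satisfies (Null) and (Eff). The properties of $M_S$ in Section A.1 give (Sym), (Dum) and (Set).

At $(f_*,p_*)$, each of the four games differs from $v^J$ exactly at $S=\{1\}$, and so has a different value of $\phi_1$.

**(iii)** Let $d=2$, $X=[0,1]^2$ with Lebesgue measure, $R=1$, $x=(0,1)$ and $x'=(0,0)$. Define

$$v_{f,p}(\{1,2\})=-v_{f,p}(\emptyset)=\tfrac12\big((fp)(0,1)-(fp)(0,0)\big),$$

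$$v_{f,p}(\{2\})=-v_{f,p}(\{1\})=\tfrac12\big((fp)(1,1)-(fp)(1,0)\big).$$

The axioms (Mix), (Eff) and (Rob$_1$) are immediate. If $f$ and $p$ ignore feature 1, the two displayed quantities agree. If they ignore feature 2, both vanish. So (Dum) holds too.

For $p=1$ and $f(z)=z_1z_2$, we get $\phi_1(v_{f,p})=-1/2$, whereas $\phi_1(v^J_{f,p})=0$. The same formulas work in (W), with any bounded extension of $f$. ∎

### A.4 Proof of Theorem 2

If $\nu(Q)=1$, then $v^\nu$ is an average of JBshap value functions with baselines in $Q$. Each of these satisfies the four axioms, and so does the average.

Conversely, let $v$ satisfy the four axioms. Take the measures of Proposition 3, and put $\mu_t^S=m_t^S/t$ for $t\ne0$. By (Full), $\mu_t^{[d]}=\delta_x$. With $A=\{z_S=x_S\}$, Lemma 1(iv) gives

$$1=\mu_t^S(A)\le|\mu_t^S|(A)\le\rho^S(A)\le\rho^S(X)\le1.$$

All these inequalities are equalities. Since $|\mu_t^S|\le\rho^S$, it follows that $\mu_t^S=\rho^S$. In particular, $\mu_t^S$ is a probability measure, is concentrated on $A$, and does not depend on $t$.

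Put $\nu=\rho^\emptyset$. By Lemma 1(iv), $\mu_t^S$ is the image of $\nu$ under $z\mapsto(x_S,z_{\bar S})$. So $v=v^\nu$ on constant models. Since $v^\nu$ satisfies (Mix) and (Rob$_1$) for any probability measure $\nu$, Lemma 1(ii) gives $v=v^\nu$ on all models. The measure is unique because $\nu=m_1^\emptyset$.

It remains to prove $\nu(Q)=1$ in (D). Fix $i$ and let $q_n(z_i)=(1-n\operatorname{dist}(z_i,[-R,R]))_+$. Let $r\ge0$ be a compactly supported continuous function of the other coordinates. Applying (Dum) to the model $1$ and the coalition $\emptyset$ gives

$$\int q_n(z_i)\,r\,d\nu=q_n(x_i)\int r\,d\nu=\int r\,d\nu.$$

Let $r$ increase to $1$, and then let $n\to\infty$. We obtain $\nu(\{|z_i|\le R\})=1$ for every $i$, so $\nu(Q)=1$. ∎
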